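# The Limits of Gaussian Dithering in Linear Estimation from Mixed-Resolution Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian noise added before 1-bit quantization can reduce the error of the linear minimum mean-squared error (LMMSE) estimator. Usually a single dither variance is tuned. We optimize the entire covariance of a zero-mean Gaussian dither, for a white Gaussian parameter vector observed through analog and 1-bit measurements. The estimator is linear and does not see the dither realization.

We determine the largest contribution of the 1-bit data to the inverse mean-squared error (MSE), up to universal constants, for every dimension, number of measurements, and signal-to-noise ratio (SNR). The result covers both repeated orthogonal pilots and optimized pilots. For fixed dimension and SNR, with $n$ quantized measurements per parameter, the optimum is of order $n/\ln n$. It is attained by pairs of opposite dithers with graded variances. Independent dithers attain only $n/\ln^2 n$, and we find the exact constant, which involves the arithmetic-geometric mean. With repeated pilots and a common variance, the optimal order is $n^{4/5}$, compared with $n^{2/3}$ for i.i.d. dither. As a consequence, the optimal number of 1-bit measurements under a power constraint stays bounded as the budget grows, whichever Gaussian dither is used.

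## I. Introduction

One-bit converters consume far less power than high-resolution converters, which motivates receivers and sensor networks that use both. The LMMSE estimator is a standard choice in such systems, because in Gaussian models it has a closed form given by the Bussgang and arcsine laws [1], [2]. However, a linear estimator does not invert the nonlinearity of the quantizer. When the same measurement is repeated, its error approaches a positive floor. Dithering lowers this floor at the price of additional noise.

Independent Gaussian dither has been used in mixed-resolution receivers [3], in arrays of threshold devices [4], and for norm recovery from signs [5]. Other distributions are considered in [6], [7]. In particular, independent uniform dither gives a squared error of order $(\ln n)/n$ for bounded parameters [7]. Less is known about dependent dither. Góra [8] observed numerically that negatively correlated noise improves the output SNR of a threshold array. Ding *et al.* [9] derived the nonlinear MMSE estimator for a given noise covariance. Neither work finds an optimal covariance or an optimal rate.

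Berman and Routtenberg [1] introduced the linear Gaussian orthonormal (LGO) model for mixed-resolution data. They derived its MSE and optimized the numbers of analog and 1-bit measurements, together with one dither variance. Their formula implies that $n$ analog blocks add order $n$ to the inverse MSE, whereas $n$ optimally dithered 1-bit blocks add only order $n^{2/3}$. The closest converse that we know is due to Shevchenko *et al.* [10]. For noiseless, undithered signs and any measurement matrix, it bounds this contribution by $n/(\pi/2-1)$ when $n>1$. The bound is tight when $n$ is fixed and the dimension grows.

The closed form of the LMMSE estimator remains valid for every dither covariance. This raises a question: **can a well-designed Gaussian dither make each 1-bit measurement worth a fixed fraction of an analog one, however many are taken?**

In this work, we show that it cannot, and we determine the unavoidable loss up to universal constants. We assume a white Gaussian parameter, a linear estimator, and a zero-mean dither whose realization is unknown to the estimator. For the LGO model at a fixed SNR, the optimal contributions to the inverse MSE have the following orders.

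| | Common variance | Individual variances |
|---|---|---|
| Independent dither | $n^{2/3}$ (from [1]) | $n/\ln^2 n$ |
| Correlated dither | $n^{4/5}$ | $n/\ln n$ |

The converse for $n/\ln n$ permits arbitrary correlation, including correlation with dither added to the analog measurements. In fixed dimension, it also holds for optimized pilots.

Several of our tools are borrowed. The converse uses the rank–trace inequality behind the strengthened Schur product theorems of Vybíral [11] and Khare [12], a tool also used in [10]. We apply it to a joint expansion in the signal and the dither, which sums to a Chebyshev series. The construction combines antithetic variates [13], extrapolation over noise levels [14], Chebyshev extrapolation nodes [15], and Maurey's sampling argument [16].

Section II describes the model. Section III gives the main results and their consequence for resource allocation. Section IV treats special cases, Section V gives a numerical example, and Section VI concludes. The proofs are in the appendices.

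*Notation:* Vectors and matrices are in boldface. The quantizer $\mathcal Q(z)=(\operatorname{sign}\operatorname{Re}z+\sqrt{-1}\operatorname{sign}\operatorname{Im}z)/\sqrt2$ acts entrywise, as do $\arcsin[\cdot]$, the Hadamard product $\circ$, and Hadamard powers. The Chebyshev polynomial of degree $L$ is $T_L$, and $\operatorname{agm}$ is the arithmetic-geometric mean. We write $f\asymp g$ if $f/g$ lies between two positive constants, and $f\sim g$ if $f/g\to1$. PSD stands for positive semidefinite.

## II. System Model

### A. Measurement Model with General Dither

The parameter $\boldsymbol\theta\sim\mathcal{CN}(\mathbf 0,\mathbf I_M)$ is observed through

$$
\mathbf x_a=\mathbf H\boldsymbol\theta+\mathbf w_a+\mathbf u_a,\qquad 
\mathbf x_q=\mathcal Q(\mathbf G\boldsymbol\theta+\mathbf w_q+\mathbf u_q). \tag{1}
$$

The noise vectors are $\mathbf w_a\sim\mathcal{CN}(\mathbf 0,\sigma_a^2\mathbf I)$ and $\mathbf w_q\sim\mathcal{CN}(\mathbf 0,\sigma_q^2\mathbf I)$, where $\sigma_a>0$ and $\sigma_q\ge0$. The dither $\mathbf u=(\mathbf u_a,\mathbf u_q)$ has distribution $\mathcal{CN}(\mathbf 0,\mathbf C_u)$, where $\mathbf C_u$ is any PSD matrix. The vectors $\boldsymbol\theta,\mathbf w_a,\mathbf w_q,\mathbf u$ are independent.

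As in [1], there are $n_a\ge0$ analog blocks of $M$ measurements each, and $\mathbf H^H\mathbf H=\rho_an_a\mathbf I_M$ with $\rho_a>0$. The matrix $\mathbf G$ has $N_q\ge1$ rows, and we put $n=N_q/M$. We consider two designs, each with an associated real dimension $d$.

- **LGO design ($d=1$).** Here $n$ is an integer and $\mathbf G=\mathbf 1_n\otimes\mathbf G_1$, where $\mathbf G_1$ is square and $\mathbf G_1^H\mathbf G_1=\rho_q\mathbf I_M$.
- **Free design ($d=2M$).** Here $\mathbf G$ is optimized over all matrices whose rows have squared norm at most $\rho_q$.

In both cases $\rho_q>0$, and the SNR enters through

$$
r=\frac{\rho_q}{\rho_q+\sigma_q^2}\in(0,1].
$$

### B. LMMSE Estimation

The estimator is linear in $(\mathbf x_a,\mathbf x_q)$. It may depend on $\mathbf G$ and $\mathbf C_u$, but not on $\mathbf u$. We write its MSE as

$$
\mathrm{MSE}=\frac{M}{1+J_a+J},\qquad J_a=\frac{\rho_an_a}{\sigma_a^2}. \tag{2}
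$$

This defines $J$, the *gain* over undithered analog data alone.

For the LGO design, take $\mathbf u_a=\mathbf 0$ and let $\mathbf u_q$ have i.i.d. entries of variance $\sigma_d^2$. Then the MSE in [1, Theorem 1] rearranges to

$$
\frac1J=\frac{\arccos t}{nt}+\frac{\arcsin t}{t}-1,\qquad t=\frac{\rho_q}{\rho_q+\sigma_q^2+\sigma_d^2}. \tag{3}
$$

For small $t$, this is $(1+o(1))\big(\pi/(2nt)+t^2/6\big)$. The best i.i.d. dither therefore gives

$$
J\sim 2\left(\frac{2n}{3\pi}\right)^{2/3}. \tag{4}
$$

### C. Dither Design Problem

Let $J_{\rm cor}$ be the supremum of $J$ over all $\mathbf C_u$, and let $J_{\rm ind}$ be the supremum over diagonal $\mathbf C_u$. In the free design, both suprema also range over $\mathbf G$. The dither power is not constrained. These quantities may depend on $n_a$, but our bounds on them do not.

## III. Optimization of the Dither

### A. Reduction to a One-Dimensional Problem

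A *weighting* is a finite list $v=\{(v_i,\beta_i)\}$, with $v_i\in\mathbb R$ and $0<\beta_i\le\sqrt r$, whose moments

$$
m_k=\sum_i v_i\beta_i^{2k+1}
$$

satisfy $m_0=1$. The *level* $\beta_i$ is the correlation between a quantizer input and its signal component, and $v_i$ is the weight given to that output. Define

$$
\Gamma_k=\prod_{j=1}^k\Big(1+\frac d{2j}\Big),\qquad 
\mu_k=\frac{1}{16^k\,\Gamma_k}\binom{2k}{k}^2,\qquad 
B(v)=\sum_{k\ge1}\mu_km_k^2 .
$$

The quantity $B(v)$ measures the nonlinearity of the average response. The usual bounds on the central binomial coefficient give

$$
\frac1{4k\Gamma_k}\le\mu_k\le\frac1{4\Gamma_k},\qquad k\ge1. \tag{5}
$$

We also need the normalized Chebyshev moments

$$
\tau_m=\frac{(-1)^m}{2m+1}\sum_iv_iT_{2m+1}(\beta_i),\qquad m\ge0 .
$$

**Lemma 1 (Converse).** *Let*

$$
D_1(v)=\max\Big\{B(v),\ \ \frac1{4n}\sum_{m\ge0}\tau_m^2,\ \ \frac1n\sqrt{\frac{2(1-r)}{r}}\Big(\sum_i|v_i|\sqrt{\beta_i}\Big)^2\Big\},
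$$

$$
D_2(v)=\max\Big\{D_1(v),\ \ \frac{\pi}{2n}\Big(\sum_i|v_i|(1-\beta_i^2)\Big)^2\Big\}.
$$

*Then $1/J_{\rm cor}\ge\inf_vD_1(v)$ and $1/J_{\rm ind}\ge\inf_vD_2(v)$. In the LGO design, if all entries of $\mathbf u_q$ are required to have the same variance, the infima may be restricted to weightings with a single level.*

*Proof:* See Appendix A.

In the next lemma, a *unit* is one row of $\mathbf G$ in the free design, or one block of $\mathbf G$ in the LGO design.

**Lemma 2 (Achievability).** *For every weighting $v$,*

$$
\frac1{J_{\rm ind}}\le B(v)+\frac{\pi}{2n}\Big(\sum_i|v_i|\Big)^2. \tag{6}
$$

*If there are at least two units, then also*

$$
\frac1{J_{\rm cor}}\le B(v)+\frac{3\pi}{2n\sqrt r}\Big(\sum_i|v_i|\sqrt{\beta_i}\Big)^2. \tag{7}
$$

*Both bounds are achieved with $\mathbf u_a=\mathbf 0$ and dither variances taken from the values $\rho_q(\beta_i^{-2}-r^{-1})$. For (7), units are paired and given opposite dithers, and different pairs are independent.*

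*Proof:* See Appendix B.

The factor $\sqrt{\beta_i}$ in (7) is the benefit of pairing. Under strong dither, the two outputs of a pair cancel except with probability $O(\beta_i/\sqrt r)$, while their mean response is unchanged.

### B. Optimal Dither

Define

$$
K=\min\big\{k\ge1:\ \Gamma_k\,(2/r)^k\ge rn\big\}. \tag{8}
$$

**Theorem 1.** *For both designs, and for all $M$, $N_q$, $n_a$, and $r\in(0,1]$,*

$$
\frac1{334}\,\frac{rn}{K}\le J_{\rm cor}\le2^{10}\,\frac{rn}{K},
\qquad
\frac1{13}\,\frac{rn}{K^2}\le J_{\rm ind}\le2^{15}\,\frac{rn}{K^2}. \tag{9}
$$

*The lower bounds are achieved without analog dither, using at most $K$ distinct dither variances. For $J_{\rm cor}$, independent pairs of opposite dithers suffice whenever there are at least two units.*

*Proof:* See Appendix C.

We have not optimized the constants. For fixed $M$ and $r$, the product $\Gamma_k$ grows polynomially in $k$, so $K\sim\ln n/\ln(2/r)$. Hence

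$$
J_{\rm cor}\asymp \frac n{\ln n},\qquad J_{\rm ind}\asymp\frac{n}{\ln^2n}.
$$

Correlation thus removes exactly one of the two logarithms. No correlation pattern, including one that involves the analog channel, improves on simple pairs by more than a constant factor.

For independent dither, we can also find the leading constant.

**Theorem 2.** *Fix $M$ and $r\in(0,1]$. For both designs, as $n\to\infty$ and uniformly in $n_a$,*

$$
J_{\rm ind}\sim\frac{\pi r}{2\operatorname{agm}(1,r)^2}\cdot\frac{n}{\ln^2n}. \tag{10}
$$

*Proof:* See Appendix D.

The constant depends neither on $M$ nor on the design. With independent dither in fixed dimension, optimized pilots therefore give no first-order advantage over repeated orthogonal pilots.

### C. Resource Allocation

Following [1], an analog measurement costs $2^b$ and a 1-bit measurement costs $2$. The power constraint is $2^bMn_a+2N_q\le\tilde P_{\max}$, or equivalently

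$$
\kappa n_a+n\le P,\qquad \kappa=2^{b-1},\quad P=\frac{\tilde P_{\max}}{2M}. \tag{11}
$$

Put $s_a=\rho_a/\sigma_a^2$. An optimal allocation $(n_a^*,n^*)$ maximizes $s_an_a+J$ subject to (11). Here $J$ is optimized over a class of dither covariances that includes $\mathbf C_u=\mathbf 0$, and $J=0$ when $n=0$.

**Proposition 1.** *Let $k_0=\lceil2^{11}r\kappa/s_a\rceil$. For both designs, every such class, and every budget $P$,*

$$
n^*\le\max\big\{\kappa,\ \Gamma_{k_0}(2/r)^{k_0}/r\big\}.
$$

*Proof:* See Appendix E.

Thus, however cheap the 1-bit converters are, the fraction of power assigned to them tends to zero as the budget grows.

## IV. Special Cases

### A. The LGO Model

For $d=1$ we have $1\le\Gamma_k\le(3/2)^k$. Therefore

$$
K\asymp1+\frac{\ln(1+rn)}{\ln(2/r)},
$$

with universal constants. If all quantizers must use the same dither variance, correlation changes the exponent in (4).

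**Proposition 2.** *In the LGO design, let $J_{\rm eq}$ be the supremum of $J$ over all $\mathbf C_u$ for which the entries of $\mathbf u_q$ have equal variances. Then $J_{\rm eq}\asymp n^{4/5}$, with constants depending only on $r$. Pairs of opposite dithers attain this order.*

*Proof:* See Appendix E.

The choice of dither strongly affects the point at which 1-bit measurements stop being worth their power.

**Proposition 3.** *Consider the LGO design with fixed $r$ and $s_a$. For all sufficiently large $b$, and all budgets above a threshold depending on $b$, an optimal allocation satisfies the following, with constants depending only on $r$ and $s_a$.*

| Dither class | Optimal number of 1-bit blocks |
|---|---|
| i.i.d., as in (3) | $n^*\asymp2^{3b}$ |
| Common variance, any correlation | $n^*\asymp2^{5b}$ |
| Independent, any variances | $\ln n^*\asymp2^{b/2}$ |
| Any covariance | $\ln n^*\asymp2^{b}$ |

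*Proof:* See Appendix E.

### B. Channel Estimation with Many Users

In the channel estimation setting of [1], $M$ is the number of users and $\mathbf G$ is the pilot matrix. For the free design, $\Gamma_k=\binom{M+k}{k}$.

If $N_q\le2M(M+1)/r^2$, then $K=1$ and both gains are of order $rn$. This agrees with the proportional regime studied in [10].

If instead $n\sim M^p$, with $p>0$ and $r$ fixed, then $p\le K\le p+1$ for large $M$. Relative to $rn$, the loss is then of order $1+p$ with correlated dither and $(1+p)^2$ with independent dither. In particular, the linear bound of [10] ceases to be tight in order whenever $K\to\infty$, even if Gaussian dither is allowed.

## V. Numerical Example

Consider the LGO design with $n$ even. Use a common dither variance and pair the blocks with opposite dithers. With $t$ as in (3), two paired inputs have correlation $t+t/r-1$, and unpaired inputs that measure the same coordinate have correlation $t$. Applying the arcsine law to the equally weighted sum of the outputs gives

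$$
\frac1J\le\frac{\arccos(1-t-t/r)-2\arcsin t}{nt}+\frac{\arcsin t}{t}-1. \tag{12}
$$

Take $n=100$ and $\rho_q=\sigma_q^2$, so that $r=1/2$. Minimizing (3) gives $J\approx17.8$, near $t=0.35$. Evaluating (12) at $t=1/4$ gives $J\ge23.1$. Pairing therefore raises the gain by about 30% with the same converters. These values are evaluations of the formulas, not simulations.

## VI. Conclusion

For linear estimation of a white Gaussian parameter from mixed-resolution data, the best zero-mean Gaussian dither gives a gain of order $rn/K$. The best independent dither gives order $rn/K^2$. Both statements are uniform in the dimension and the SNR. For fixed dimension and SNR the gain is sublinear in $n$, so the optimal number of 1-bit measurements stays bounded as the power budget grows.

The leading constant of $J_{\rm cor}$ remains open. Our converse does not cover nonlinear estimators, non-Gaussian dither, or nonzero thresholds known to the estimator.

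## Appendix A: Proof of Lemma 1

### Real form

Multiply the unquantized variables by $\sqrt2$, and separate real and imaginary parts. In the free design, let $\boldsymbol\vartheta$ be the whole real parameter vector. In the LGO design, first rotate $\boldsymbol\theta$ so that $\mathbf G_1=\sqrt{\rho_q}\mathbf I$. Then let $\boldsymbol\vartheta$ be any one real coordinate, and treat the other coordinates as additional dither.

In both cases $\boldsymbol\vartheta\sim\mathcal N(\mathbf 0,\mathbf I_d)$. The data are

$$
\mathbf z=\tilde{\mathbf H}\boldsymbol\vartheta+\mathbf w+\mathbf u'
\quad\text{and}\quad
\operatorname{sign}(y_i),\qquad y_i=\beta_i\mathbf e_i^T\boldsymbol\vartheta+\xi_i+\zeta_i .
$$

Here $\tilde{\mathbf H}^T\tilde{\mathbf H}=\rho_an_a\mathbf I_d$, the noise $\mathbf w$ has covariance $\sigma_a^2\mathbf I$, and $\|\mathbf e_i\|=1$. Each $y_i$ is scaled to unit variance. Inputs that vanish identically give useless constant outputs and are discarded.

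The term $\zeta_i$, of variance $\nu_i$, is the scaled measurement noise. When $\mathbf C_u$ is diagonal, we include the dither of that quantizer in $\zeta_i$. The Gaussian objects $\boldsymbol\vartheta$, $\mathbf w$, $(\mathbf u',\boldsymbol\xi)$, $\zeta_1,\zeta_2,\ldots$ are independent.

Call $i$ *active* if $\beta_i>0$. There are at most $nd$ active indices. Each satisfies $\beta_i\le\sqrt r$ and

$$
\nu_i\ge\beta_i^2\,\frac{1-r}{r},\qquad\text{with }\nu_i=1-\beta_i^2\text{ if }\mathbf C_u\text{ is diagonal}. \tag{13}
$$

In the LGO design with a common variance, all active levels are equal.

### Separating the analog part

Every linear estimator has the form

$$
\hat{\boldsymbol\vartheta}=\mathbf W\mathbf z+\sqrt{\pi/2}\sum_i\mathbf a_i\operatorname{sign}(y_i).
$$

Let $\mathbf R$ be the covariance of $\mathbf y$. By the Bussgang and arcsine laws, $\sqrt{\pi/2}\operatorname{sign}(y_i)=y_i+\eta_i$, where $\boldsymbol\eta$ is uncorrelated with all the underlying Gaussian variables and has covariance $\arcsin[\mathbf R]-\mathbf R$. The error is therefore a sum of five uncorrelated terms:

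$$
\Big(\mathbf I-\mathbf W\tilde{\mathbf H}-\sum_i\beta_i\mathbf a_i\mathbf e_i^T\Big)\boldsymbol\vartheta
-\mathbf W\mathbf w-\Big(\mathbf W\mathbf u'+\sum_i\mathbf a_i\xi_i\Big)-\sum_i\mathbf a_i\zeta_i-\sum_i\mathbf a_i\eta_i .
$$

Put

$$
v_i=\frac{\mathbf a_i^T\mathbf e_i}{d},\qquad t_a=\frac{\operatorname{tr}(\mathbf W\tilde{\mathbf H})}{d},\qquad t_q=\sum_iv_i\beta_i .
$$

Drop the third term, and apply the Cauchy–Schwarz inequality to the first two. This gives

$$
\frac1d\,\mathrm E\|\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta\|^2\ge(1-t_a-t_q)^2+\frac{t_a^2}{J_a}+D, \tag{14}
$$

where

$$
D=\frac1d\sum_{i,i'}\mathbf a_i^T\mathbf a_{i'}\big(\arcsin[\mathbf R]-\mathbf R+\operatorname{diag}(\nu)\big)_{ii'} .
$$

If $n_a=0$, then $t_a=0$ and the middle term of (14) is omitted.

Suppose that $D\ge D_0>0$ whenever $t_q=1$. By homogeneity, $D\ge D_0t_q^2$ always. Minimizing (14) over $t_a$ and $t_q$ gives $1/(1+J_a+1/D_0)$. In the LGO design this holds for every real coordinate. In both designs, we obtain $J\le1/D_0$.

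It remains to take $t_q=1$, so that the active pairs $(v_i,\beta_i)$ form a weighting, and to prove the four bounds on $D$. From now on, sums involving $v_i$ run over active indices.

### The bias bound

Write

$$
\arcsin t=\sum_{k\ge0}c_kt^{2k+1},\qquad c_k=\frac{\binom{2k}k}{4^k(2k+1)}.
$$

Let $S_{ii'}=\beta_i\beta_{i'}\mathbf e_i^T\mathbf e_{i'}$ and $\mathbf U=\mathbf R-\mathbf S$. Both matrices are PSD, and $U_{ii}=\gamma_i^2:=1-\beta_i^2$. Since $|S_{ii'}|+|U_{ii'}|\le\beta_i\beta_{i'}+\gamma_i\gamma_{i'}\le1$, the expansion

$$
\arcsin[\mathbf R]-\mathbf R=\sum_{k\ge1}c_k\sum_{p=0}^{2k+1}\binom{2k+1}{p}\mathbf S^{\circ(2k+1-p)}\circ\mathbf U^{\circ p} \tag{15}
$$

converges absolutely. Every term is PSD by the Schur product theorem, so every term contributes nonnegatively to $D$.

Let $\mathbf e$ be uniform on the unit sphere of $\mathbb R^d$, and let $e_{(1)}$ be its first coordinate. Put

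$$
\lambda_k=d\,\mathrm E\,e_{(1)}^{2k+2}=\prod_{j=1}^k\frac{2j+1}{d+2j}.
$$

Direct multiplication shows that $c_k\lambda_k=\mu_k$. Consider the tensors

$$
X=\sum_i\beta_i^{2k+1}\mathbf a_i\otimes\mathbf e_i^{\otimes(2k+1)},\qquad Y=\mathrm E\,\mathbf e^{\otimes(2k+2)} .
$$

Rotational invariance gives $\langle X,Y\rangle=\lambda_km_k$ and $\|Y\|^2=\lambda_k/d$. Hence

$$
\sum_{i,i'}\mathbf a_i^T\mathbf a_{i'}S_{ii'}^{2k+1}=\|X\|^2\ge d\lambda_km_k^2 .
$$

Keeping only the terms with $p=0$ in (15) proves $D\ge B(v)$.

### The Chebyshev bound

Now keep the terms with $p=2l$, and put $j=k-l$. Choose vectors $\mathbf f_i$ whose Gram matrix is $\mathbf S^{\circ j}\circ\mathbf U^{\circ l}$. The square matrix

$$
\mathbf X=\sum_i\beta_i(\mathbf a_i\otimes\mathbf f_i)(\mathbf e_i\otimes\mathbf f_i)^T
$$

has rank at most $nd$, and its trace is $d\sum_iv_i\beta_i^{2j+1}\gamma_i^{2l}$. The inequality $(\operatorname{tr}\mathbf X)^2\le\operatorname{rank}(\mathbf X)\|\mathbf X\|_F^2$ gives

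$$
\sum_{i,i'}\mathbf a_i^T\mathbf a_{i'}S_{ii'}^{2j+1}U_{ii'}^{2l}=\|\mathbf X\|_F^2\ge\frac dn\Big(\sum_iv_i\beta_i^{2j+1}\gamma_i^{2l}\Big)^2 .
$$

Sum these inequalities with the coefficients in (15). The missing term $k=0$ equals $m_0^2=1$, so

$$
nD\ge\sum_{i,i'}v_iv_{i'}\,\frac{\arcsin(\beta_i\beta_{i'}+\gamma_i\gamma_{i'})+\arcsin(\beta_i\beta_{i'}-\gamma_i\gamma_{i'})}{2}-1 .
$$

Write $\beta_i=\cos\alpha_i$, and use the Fourier series

$$
\arcsin(\cos\alpha)=\frac4\pi\sum_{m\ge0}\frac{\cos((2m+1)\alpha)}{(2m+1)^2} \tag{16}
$$

at $\alpha=\alpha_i\mp\alpha_{i'}$. The double sum becomes $\frac4\pi\sum_m\tau_m^2$. Since $\tau_0=1$ and $4/\pi-1>1/4$,

$$
nD\ge\frac4\pi\sum_m\tau_m^2-1\ge\frac14\sum_m\tau_m^2 .
$$

### The noise bounds

The matrix $\mathbf R_0=\mathbf R-\operatorname{diag}(\nu)$ is PSD, and

$$
\arcsin[\mathbf R]-\mathbf R+\operatorname{diag}(\nu)=\big(\arcsin[\mathbf R_0]-\mathbf R_0\big)+\operatorname{diag}\big(\arccos(1-\nu_i)\big).
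$$

The first term on the right is PSD by the Schur product theorem. Using $\|\mathbf a_i\|\ge d|v_i|$, and then Cauchy–Schwarz over at most $nd$ indices, we get

$$
D\ge d\sum_iv_i^2\arccos(1-\nu_i)\ge\frac1n\Big(\sum_i|v_i|\sqrt{\arccos(1-\nu_i)}\Big)^2 .
$$

The last two bounds now follow from (13), together with $\arccos(1-\nu)\ge\sqrt{2\nu}$ and $\arccos(\beta^2)\ge\frac\pi2(1-\beta^2)^2$. ∎

## Appendix B: Proof of Lemma 2

Discard zero weights. We draw a random design and bound its average MSE. Some fixed draw then performs at least as well. For that draw, the dither is Gaussian and the estimator is linear.

### Independent dither

For each unit, independently draw an index $i$ with probability $p_i>0$, and use dither variance $\rho_q(\beta_i^{-2}-r^{-1})$.

In the free design, also draw a uniform unit vector $\mathbf e\in\mathbb C^M$ and use the row $\sqrt{\rho_q}\,\mathbf e^H$. From its output $x$, form

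$$
\mathbf X=\sqrt{\pi/2}\;M\,\frac{v_i}{p_i}\,x\,\mathbf e .
$$

In the LGO design, assume $\mathbf G_1=\sqrt{\rho_q}\mathbf I$ as before, and form $\mathbf X=\sqrt{\pi/2}\,(v_i/p_i)\,\mathbf x$ from the output block $\mathbf x$.

In both cases, the Bussgang law gives $\mathrm E[\mathbf X\boldsymbol\theta^H]=m_0\mathbf I=\mathbf I$.

Let $\mathbf F=\mathrm E[\mathbf X\mid\boldsymbol\theta]$. Then $\mathrm E\|\mathbf F\|^2=\mathrm E\operatorname{Re}(\mathbf X^H\mathbf X')$, where $\mathbf X'$ comes from another unit. In the free design, the real and imaginary parts of $\mathbf e^H\mathbf e'$ are each distributed as the coordinate $e_{(1)}$ of Appendix A. In the LGO design, $e_{(1)}=\pm1$. In both cases, the arcsine law gives

$$
\mathrm E\|\mathbf F\|^2=Md\sum_{i,i'}v_iv_{i'}\,\mathrm E\big[e_{(1)}\arcsin(\beta_i\beta_{i'}e_{(1)})\big]=M\big(1+B(v)\big).
$$

Therefore $\mathrm E\|\mathbf F-\boldsymbol\theta\|^2=MB(v)$.

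Let $\tilde{\boldsymbol\theta}$ be the average of $\mathbf X$ over the units. These are conditionally i.i.d. given $\boldsymbol\theta$. Bounding their conditional variance by their second moment yields

$$
\frac1M\mathrm E\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|^2\le D:=B(v)+\frac{\pi}{2n}\sum_i\frac{v_i^2}{p_i}. \tag{17}
$$

The choice $p_i\propto|v_i|$ makes $D$ equal to the right side of (6).

Finally, use the estimator

$$
\hat{\boldsymbol\theta}=\frac{\mathbf H^H\mathbf x_a/\sigma_a^2+\tilde{\boldsymbol\theta}/D}{1+J_a+1/D}.
$$

The vectors $\boldsymbol\theta$, $\mathbf w_a$, and $\tilde{\boldsymbol\theta}-\boldsymbol\theta$ are uncorrelated. The MSE is therefore at most $M/(1+J_a+1/D)$, which proves (6).

### Paired dither

Let two units share the same draw and use opposite dithers. Replace the output of a unit by the average output of the pair. This leaves $\mathbf F$ unchanged.

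The two inputs have correlation $\beta_i^2(1+1/r)-1$. Hence each entry of the averaged output has second moment

$$
\frac1\pi\arccos\big(1-\beta_i^2(1+1/r)\big)\le\frac{\beta_i}{\sqrt r},
$$

where we used $\arccos(1-t)\le\pi\sqrt{t/2}$ for $0\le t\le2$.

Ignore any leftover unit. The number of pairs is at least one third of the number of units. The last term of (17) is thus replaced by

$$
\frac{3\pi}{2n\sqrt r}\sum_i\frac{v_i^2\beta_i}{p_i}.
$$

The choice $p_i\propto|v_i|\sqrt{\beta_i}$ proves (7). ∎

## Appendix C: Proof of Theorem 1

### Achievability

The interpolation formula of M. Riesz [17, Ch. X], specialized to an odd trigonometric polynomial $f$ of degree at most $L$, states that

$$
f'(0)=\sum_{l=1}^L\omega_lf(t_l),\qquad t_l=\frac{(2l-1)\pi}{2L},\qquad\omega_l=\frac{(-1)^{l+1}}{2L\sin^2(t_l/2)} . \tag{18}
$$

The weights satisfy

$$
\sum_l|\omega_l|=L,\qquad\sum_l|\omega_l|\sin^2t_l=1,\qquad\sum_l|\omega_l|\sqrt{\sin t_l}\le5\sqrt L . \tag{19}
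$$

The first identity is (18) with $f(t)=\sin Lt$. The second sum equals $L^{-1}\sum_l(1+\cos t_l)=1$. For the third, $\sin(t/2)\ge t/\pi$ and $\sin t\le t$ bound the sum by $\sqrt{2\pi L}\sum_{l\ge1}(2l-1)^{-3/2}<5\sqrt L$.

Take

$$
L=2K-1,\qquad\beta_l=\sqrt{r/2}\,\sin t_l,\qquad v_l=\omega_l\sqrt{2/r}.
$$

There are $K$ distinct levels. Applying (18) to $\sin^{2j+1}t$ gives $m_0=1$ and $m_1=\dots=m_{K-1}=0$. By (19), $|m_j|\le(r/2)^j$ for all $j\ge1$. Thus (5) and (8) give

$$
B(v)\le\frac1{4\Gamma_K}\sum_{j\ge K}(r/2)^{2j}\le\frac{(r/2)^{2K}}{3\Gamma_K}\le\frac1{3rn}.
$$

Lemma 2 and (19) now yield

$$
\frac1{J_{\rm ind}}\le\frac{\pi L^2+1/3}{rn}\le\frac{13K^2}{rn},\qquad
\frac1{J_{\rm cor}}\le\frac{75\pi L/\sqrt2+1/3}{rn}\le\frac{334K}{rn}.
$$

If there is only one unit, then $K=1$, and the second bound follows from the first.

### Converse

Fix a weighting. If $B(v)>K^2/(rn)$, the required bounds on both $D_1(v)$ and $D_2(v)$ hold. Assume therefore that $B(v)\le K^2/(rn)$.

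Set $k=\lfloor K/16\rfloor$ if $K\ge32$, and $k=0$ otherwise. In both cases, $k+1\ge K/32$. When $K\ge32$, the minimality of $K$ gives

$$
rn>\Gamma_{K-1}(2/r)^{K-1}\ge2^{K/2-1}\,\Gamma_k(2/r)^{8k}\ge4K^2\,\Gamma_k(12/r)^{2k}.
$$

By (5), $\mu_j\ge4^{-k}/\Gamma_k$ for $1\le j\le k$. Hence

$$
|m_j|\le\tfrac12(r/6)^k,\qquad 1\le j\le k .
$$

Let $F$ be an odd polynomial of degree at most $2k+1$, with $F'(0)=1$, whose coefficients have absolute sum at most $(6/r)^k$. The preceding bound shows that

$$
\sum_iv_iF(\beta_i)\ge\frac12 . \tag{20}
$$

This also holds trivially when $k=0$.

We apply (20) to polynomials built from

$$
F_{m,s}(\beta)=\frac{(-1)^m\sqrt s}{2m+1}\,T_{2m+1}(\beta/\sqrt s),\qquad s\in\{r,1\}.
$$

The absolute coefficient sum of $T_{2m+1}$ is $|T_{2m+1}(\sqrt{-1})|\le\frac12(1+\sqrt2)^{2m+1}$. It follows that the absolute coefficient sum of $F_{m,s}$ is at most $(6/r)^m$. Moreover, $F_{m,s}'(0)=1$ and

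$$
|F_{m,s}(\beta)|\le\min\Big\{\beta,\ \frac{\sqrt s}{2m+1}\Big\},\qquad0\le\beta\le\sqrt s . \tag{21}
$$

*Case $r>1/2$.* Applying (20) to $F_{m,1}$ gives $\tau_m\ge1/2$ for $0\le m\le k$. Therefore

$$
D_1(v)\ge\frac{k+1}{16n}\ge\frac{K}{2^{10}rn}.
$$

*Case $r\le1/2$.* By (21), $|F_{k,r}(\beta)|\le r^{1/4}\sqrt{\beta/(2k+1)}$. Then (20) gives

$$
\Big(\sum_i|v_i|\sqrt{\beta_i}\Big)^2\ge\frac{2k+1}{4\sqrt r}.
$$

Since $\sqrt{2(1-r)/r}\ge1/\sqrt r$, we obtain

$$
D_1(v)\ge\frac{2k+1}{4rn}\ge\frac K{2^{10}rn}.
$$

*Independent dither.* If $K<32$, then $D_2(v)\ge D_1(v)\ge K^2/(2^{15}rn)$. If $K\ge32$, apply (20) to $(1-\beta^2)F_{k-1,r}(\beta)$, whose absolute coefficient sum is at most $2(6/r)^{k-1}\le(6/r)^k$. By (21),

$$
\sum_i|v_i|(1-\beta_i^2)\ge\frac{2k-1}{2\sqrt r}.
$$

Since $2k-1\ge K/16$, this gives $D_2(v)\ge K^2/(2^{10}rn)$. Lemma 1 completes the proof. ∎

## Appendix D: Proof of Theorem 2

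Assume first that $r<1$. Let $\mathcal K$ and $\mathcal K'$ be the complete elliptic integrals of the first kind with moduli $r$ and $\sqrt{1-r^2}$. Put $h=\pi\mathcal K'/(4\mathcal K)$, and let $\mathcal E_a=\{\sin t:|\operatorname{Im}t|<a\}$ be the interior of an ellipse with foci $\pm1$.

We use Schwarz's classical map [18, Ch. VI],

$$
\psi(z)=\sqrt r\,\operatorname{sn}\Big(\frac{2\mathcal K}{\pi}\arcsin z;\ r\Big).
$$

It maps $\mathcal E_h$ conformally onto the unit disk, is odd, and maps $[-1,1]$ increasingly onto $[-\sqrt r,\sqrt r]$. Since the ellipse is an analytic curve, $\psi^{-1}$ extends analytically across the unit circle.

Gauss's formula $\mathcal K'=\pi/(2\operatorname{agm}(1,r))$ gives

$$
2h\psi'(0)=\sqrt r\,\mathcal K'=\frac{\pi\sqrt r}{2\operatorname{agm}(1,r)} .
$$

It therefore suffices to prove

$$
\frac1{J_{\rm ind}}\sim\frac{\pi}{2n}\Big(\frac{\ln n}{2h\psi'(0)}\Big)^2. \tag{22}
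$$

### Achievability

Fix $0<h_1<h_2<h$, and let $L$ be the least odd integer that is at least $\ln n/(2h_1)$.

On the strip $|\operatorname{Im}t|\le h_2$, we have $|\psi(\sin t)|\le\varrho$ for some $\varrho<1$. The $p$th Fourier sine coefficient of $\psi(\sin t)^{2j+1}$ is therefore at most $2\varrho^{2j+1}e^{-h_2p}$ in modulus.

Formula (18) is exact for $\sin pt$ when $p\le L$. By (19), its error is at most $L+p$ when $p>L$. With $\beta_l=\psi(\sin t_l)$, we obtain, uniformly in $j\ge0$,

$$
\sum_l\omega_l\beta_l^{2j+1}=\psi'(0)\,\mathbf 1_{\{j=0\}}+O\big(\varrho^{2j}Le^{-h_2L}\big).
$$

Take $v_l=\omega_l/\sum_{l'}\omega_{l'}\beta_{l'}$. Then

$$
B(v)=O(L^2e^{-2h_2L})=o(1/n),\qquad\sum_l|v_l|\sim\frac{L}{\psi'(0)} .
$$

Apply (6), and then let $h_1\uparrow h$. This proves the upper bound in (22).

### Converse

Fix $h<h_1<h_2$, and let $L$ be the greatest odd integer that is at most $\ln n/(2h_2)$. Define

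$$
F(z)=\pm(1-z^2)\,T_L(\psi^{-1}(z))=\sum_{j\ge0}f_jz^{2j+1},
$$

with the sign chosen so that $f_0=L/\psi'(0)$.

For some $\delta>0$, the function $\psi^{-1}$ maps the disk $|z|\le1+\delta$ into $\mathcal E_{h_1}$, where $|T_L|\le e^{Lh_1}$. Cauchy's estimates give $|f_j|=O\big((1+\delta)^{-2j}e^{Lh_1}\big)$. By (5), $1/\mu_j$ grows polynomially in $j$ for fixed $d$. Consequently,

$$
\sum_{j\ge1}\frac{f_j^2}{\mu_j}=O\big(n^{h_1/h_2}\big).
$$

Weightings with $B(v)>(\ln^3n)/n$ already satisfy the required bound for large $n$. For all other weightings, uniformly,

$$
\Big|\sum_iv_iF(\beta_i)-f_0\Big|\le\Big(B(v)\sum_{j\ge1}\frac{f_j^2}{\mu_j}\Big)^{1/2}=o(1).
$$

Since $|F(\beta)|\le1-\beta^2$ on $[0,\sqrt r]$, it follows that

$$
\sum_i|v_i|(1-\beta_i^2)\ge\frac{L}{\psi'(0)}-o(1).
$$

Apply Lemma 1, and then let $h_2\downarrow h$. This proves (22).

### The case $r=1$

A weighting for any $r'<1$ is also admissible for $r=1$, and (6) does not otherwise involve $r$. Achievability follows by letting $r'\uparrow1$.

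For the converse, fix $0<s<1$ and use

$$
F(z)=(1-z^2)\sin\big(L\operatorname{artanh}(sz)\big),\qquad L=\frac{2s\ln n}{\pi}.
$$

This function is odd and analytic on $|z|<1/s$, where it is $O(e^{\pi L/4})=O(n^{s/2})$. It satisfies $F'(0)=sL$ and $|F(\beta)|\le1-\beta^2$ on $[0,1]$. The same argument gives

$$
\frac1{J_{\rm ind}}\ge(1-o(1))\,\frac{2s^4\ln^2n}{\pi n}.
$$

Letting $s\uparrow1$ completes the proof. ∎

## Appendix E: Proofs of Propositions 1–3

### Proof of Proposition 1

Suppose $n^*\ge\kappa$. Replacing all 1-bit measurements by $\lfloor n^*/\kappa\rfloor$ additional analog blocks is feasible. By optimality, the gain at the optimal allocation satisfies

$$
J\ge s_a\lfloor n^*/\kappa\rfloor\ge\frac{s_an^*}{2\kappa}. \tag{23}
$$

Theorem 1 gives $J\le2^{10}rn^*/K$, so $K\le k_0$. By (8),

$$
rn^*\le\Gamma_K(2/r)^K\le\Gamma_{k_0}(2/r)^{k_0}.
$$

∎

### Proof of Proposition 2

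For a weighting with a single level $\beta$, we have $\sum_iv_i=1/\beta$. With $d=1$,

$$
B(v)=\frac{\arcsin(\beta^2)}{\beta^2}-1\in\big[\beta^4/6,\ \beta^4\big].
$$

For $n\ge2$, take $\beta=\sqrt r\,n^{-1/5}$ in (7). This gives $1/J_{\rm eq}=O(n^{-4/5})$. The case $n=1$ is covered by (3).

For the converse, write $\beta=\sin\phi$ with $0<\phi\le\pi/2$. Then

$$
\tau_m=\frac{\sin((2m+1)\phi)}{(2m+1)\beta},
$$

and (16) gives

$$
\sum_m\tau_m^2=\frac{\pi\phi}{4\beta^2}\ge\frac\pi{4\beta}.
$$

Therefore

$$
D_1(v)\ge\max\Big\{\frac{\beta^4}{6},\ \frac{\pi}{16n\beta}\Big\}\ge6^{-1/5}\Big(\frac{\pi}{16n}\Big)^{4/5}.
$$

Lemma 1 completes the proof. ∎

### Proof of Proposition 3

By (4), Proposition 2, and Theorem 1, the optimized gain in each of the four classes satisfies $c\,g(n)\le J\le C\,g(n)$. Here $c,C>0$ depend only on $r$, and $g(n)$ is, respectively,

$$
n^{2/3},\qquad n^{4/5},\qquad\frac n{\ln^2(e+n)},\qquad\frac n{\ln(e+n)} .
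$$

By (23), either $n^*<\kappa$ or $n^*/g(n^*)\le2C\kappa/s_a$. This gives the four upper bounds.

For the lower bounds, let $n_0$ be the largest multiple of $\kappa$ such that $n_0/g(n_0)\le c\kappa/(2s_a)$. It exists for large $\kappa$. In the four cases, respectively,

$$
n_0\asymp\kappa^3,\qquad n_0\asymp\kappa^5,\qquad\ln n_0\asymp\sqrt\kappa,\qquad\ln n_0\asymp\kappa .
$$

If $P\ge n_0$, the allocation $(\lfloor P/\kappa\rfloor-n_0/\kappa,\ n_0)$ is feasible. Since $n_a^*\le\lfloor P/\kappa\rfloor$, optimality gives

$$
C\,g(n^*)\ge c\,g(n_0)-\frac{s_an_0}{\kappa}\ge\frac c2\,g(n_0).
$$

In the first two cases, $n^*$ is therefore at least a constant multiple of $n_0$. In the last two, $n^*\ge g(n^*)$ gives $\ln n^*\ge(1-o(1))\ln n_0$. ∎
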